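\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\ts}{^{\sf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{An oracle inequality for the generalized Fellner-Schall iterates, with application to spatially adaptive smoothing of equally spaced data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fit that the generalized Fellner-Schall iteration of \citet{wood2017} actually computes for an adaptive smoother, whose restricted likelihood is a non-concave function of many smoothing parameters. The setting is $n$ equally spaced observations with independent sub-Gaussian errors of common variance $\sigma^2$, one coefficient per observation, and an order $m$ difference penalty weighted by B-splines of degree below $2m$ on $K$ equal intervals. The working variance is held fixed near $\sigma^2$. We show that: (i) started with all smoothing parameters at one, and run without step length control, the iteration needs only $O(\log n)$ steps to bring its risk within a constant factor of the best bias-variance bound available to an oracle who chooses a separate bandwidth on each interval, for every mean vector and with a constant independent of $n$ and $K$; (ii) with $K$ chosen by an information criterion with a large enough constant, the computed fit attains the minimax rate, with no logarithmic loss, over the bounded variation classes of every order up to $m$, in $O(n\log^2 n)$ arithmetic operations; (iii) this is not a property of ascent methods in general, since for $K\le n^{1/4}$ there are signals for which the iteration is consistent from the stated starting point, but is trapped at an inconsistent fit from an oversmoothed one.
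\end{abstract}

\section{Introduction}

This paper asks how good a fit the generalized Fellner-Schall iteration returns. \citet{wood2017} extended the update of \citet{fellner1986} and \citet{schall1991} to penalties with several overlapping components, and adaptive smoothers were one of their main applications. In such a smoother the weight given to roughness varies along the curve and is estimated from the data \citep{ruppert2000,pintore2006,kriv2008,wood2011,rodriguez2019}. The hope is that the fit will resolve sharp local features without undersmoothing elsewhere. Three things separate this hope from a guarantee. Firstly, the theory of the update concerns the likelihood and not the error of the fit. \citet{wood2017} show that the update is an ascent direction and study its length near an optimum. For sparse Bayesian learning, where the penalties do not overlap and the update is that of \citet{mackay1992}, \citet{balaji2026} show that the full step never decreases the likelihood. Secondly, an ascent method can be trapped, and we will see that it can be trapped at an inconsistent fit. So even a complete theory of the global maximizer need not describe the estimate that is computed. Thirdly, the nearest statistical results either treat a smoothly varying penalty as given \citep{wang2013}, or estimate only a global smoothing parameter and penalty order \citep{serra2017}. Several Gaussian priors with only global hyperparameters are known not to adapt spatially \citep{rockova2021}. We deal with all three points by analysing the iterates themselves.

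The standard test of spatial adaptivity is the class of functions whose $(p-1)^{\rm th}$ derivative has bounded total variation. Its minimax mean squared error is of order $n^{-2p/(2p+1)}$, while no linear smoother improves on order $n^{-(2p-1)/(2p)}$ (\citealp{donoho1998}; see \citealp[\S 2.5]{tibs2020}, for this formulation). The faster rate is attained by wavelet shrinkage, by variable bandwidth kernels \citep{lepski1997} and by $L_1$ penalties \citep{mammen1997,tibs2014}. We know of no earlier proof that it is attained by the output of an algorithm for restricted likelihood estimation of quadratic penalties. The motorcycle example of \citet{wood2017} suggests what to analyse: there an adaptive smoother is fitted by setting every smoothing parameter to one and then taking full steps.

To be specific, let
$$
y_i=f_i+\epsilon_i,\qquad i=1,\ldots,n,
$$
where $f\in\mathbb{R}^n$ is arbitrary and the $\epsilon_i$ are independent with mean zero and variance $\sigma^2$. We use a P-spline \citep{eilers1996} with one coefficient per observation, so that the model matrix is the identity. Let $\Delta$ be the forward difference operator and let $D$ be the $(n-m)\times n$ matrix with $(Dg)_i=\Delta^m g_i$, where $m\ge1$. Put $N=n/K$, and divide the indices into $K$ {\em cells} $I_k=\{i: k-1\le (i-1/2)/N<k\}$. With $B_r$ the cardinal B-spline of degree $r$ on $[0,r+1)$, define weights
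$$
w_{ji}=B_r\{(i-1/2)/N-j+r+1\},\qquad j=1,\ldots,K+r .
$$
Weight $j$ is supported on cells $j-r,\ldots,j$, and $\sum_j w_{ji}=1$. The penalties and the fit are
$$
S_j=D\ts{\rm diag}(w_{j1},\ldots,w_{j,n-m})D,\qquad S_\lambda=\sum_j\lambda_jS_j,\qquad \hat f_\lambda=(I+S_\lambda)^{-1}y .
$$
For a working variance $s^2$, the log restricted likelihood is, apart from terms free of $\lambda$ and $K$,
$$
l_r(\lambda)=-\frac{\|y-\hat f_\lambda\|^2+\hat f_\lambda\ts S_\lambda\hat f_\lambda}{2s^2}+\frac12\log|S_\lambda|_+-\frac12\log|I+S_\lambda| ,
$$
where $|\cdot|_+$ is the product of the non-zero eigenvalues. The generalized Fellner-Schall update, with its upper limit, is
\begin{equation}
\lambda_j^*=\min\left[\lambda_{\max},\; s^2\,\frac{\tr(S_\lambda^-S_j)-\tr\{(I+S_\lambda)^{-1}S_j\}}{\hat f_\lambda\ts S_j\hat f_\lambda}\,\lambda_j\right], \label{update}
\end{equation}
where $S_\lambda^-$ is the pseudoinverse and a zero denominator gives $\lambda_{\max}$. All components are updated together. Let $\lambda^t$ be the result of $t$ updates from $\lambda^0=(1,\ldots,1)$, and let $\hat f^t$ be the corresponding fit. A step needs only the solution of a banded system and the central bands of its inverse, so for fixed $m$ and $r$ it costs $O(n)$ operations whatever the value of $K$ \citep{hutchinson1985}.

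A penalty weight $b^{2m}$ corresponds to a bandwidth of order $b$ observations, and so to about $N/b$ degrees of freedom in a cell. We therefore compare the iterates with
\begin{equation}
R_K(f)=\min_{g\in\mathbb{R}^n,\; b\in[1,N]^K}\;\sum_{k=1}^K\Big[\sum_{i\in I_k}\big\{(f_i-g_i)^2+b_k^{2m}(Dg)_i^2\big\}+\sigma^2N/b_k\Big]. \label{oracle}
\end{equation}
Here and below, terms referring to non-existent rows $i>n-m$ of $D$ are omitted. This is the usual bound on squared bias plus variance for a penalized smoother, optimized by an oracle who knows $f$ and picks a bandwidth for each cell. For sub-Gaussian errors, $r<2m$, $N\ge4m$, $\lambda_{\max}\ge N^{2m}$ and $s=\sigma$, our main result gives
$$
\E\|\hat f^t-f\|^2\le C\left\{R_K(f)+\sigma^2 n\,(2m)^{-t/(2m)}\right\}\qquad\text{for every $f$ and every $t\ge0$},
$$
where $C$ does not depend on $n$, $K$, $f$ or $t$. With a second order penalty, which allows cubic weights, the last term halves every two steps.

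The reason is as follows. Where the fit is so undersmoothed that its roughness is nearly all noise, (\ref{update}) multiplies each smoothing parameter by almost the same factor, which tends to $2m$. These parameters therefore move together from fine scales to coarse ones, and a parameter leaves the common path only when signal, or unusual noise, becomes visible nearby. In this respect the iteration resembles the bandwidth search of \citet{lepski1997}, although it performs no tests. We do not follow a parameter after it leaves the path. Instead we show that the restricted likelihood has an ascent property on the region where this has happened, up to a cost at the boundary of the region. The boundary moves by a bounded number of cells per step, while the cost per cell falls geometrically, so the total cost is of order $R_K(f)$. Bounding the statistical error of iterates directly is familiar from work on the EM algorithm \citep{bwy2017}. The difference here is that the start is far from the solution, and no contraction towards a maximizer is used.

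Section \ref{sec.main} states and proves the main theorem. Section \ref{sec.K} lets the data choose $K$. Section \ref{sec.ex} gives two examples: the bounded variation classes, and a signal for which the starting point decides whether the iteration is consistent.

\section{Why the iteration adapts \label{sec.main}}

Two assumptions are in force throughout the paper.

\medskip
\noindent{\bf Assumption 1}: The $\epsilon_i$ are independent, with mean zero, variance $\sigma^2>0$ and $\E\exp\{\epsilon_i^2/(\tau\sigma)^2\}\le2$ for some constant $\tau$.

\medskip
\noindent{\bf Assumption 2}: $0\le r\le 2m-1$, $N\ge4m$ and $N^{2m}\le\lambda_{\max}<\infty$.

\medskip
\noindent We write $c$ and $C$ for positive constants depending only on $m$ and $\tau$, whose values may change between appearances. The same applies to the constants implied by $O(\cdot)$ and $\asymp$.

\begin{theorem}\label{thm.main}
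Under Assumptions 1 and 2 there is an $\eta\in(0,1/4]$, depending only on $m$ and $\tau$, with the following property. For every $n$, $K$ and $f$ there is a random variable $\Xi\ge0$ with $\E\,\Xi\le CR_K(f)/\sigma^2$ such that, simultaneously for all $t\ge0$ and all working variances in the range
\begin{equation}
(1-\eta)\sigma^2\le s^2\le2\sigma^2, \label{range}
\end{equation}
the iterates of (\ref{update}) from $\lambda^0=(1,\ldots,1)$ satisfy
\begin{gather}
\|\hat f^t-f\|^2\le\sigma^2(Cn\theta^t+\Xi), \label{main1}\\
cn\theta^t-\Xi\;\le\;\sup_\lambda l_r(\lambda)-l_r(\lambda^t)\;\le\;Cn\theta^t+\Xi, \label{main2}
\end{gather}
where $\theta=(2ms^2/\sigma^2)^{-1/(2m)}<1$.
\end{theorem}

Since $R_K(f)\ge\sigma^2K$, the risk is $O\{R_K(f)\}$ for all $t\ge\log N/\log(1/\theta)$. No early stopping is needed. Inequality (\ref{main2}) shows that $\theta$ is the exact rate at which the gap to the global maximum closes, until that gap is of the order of $\Xi$. Because $\Xi$ does not depend on $s$, the working variance may be estimated from the same data before the iteration begins.

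Dividing $y$ and $s$ by $\sigma$ leaves $\lambda^t$ unchanged, so in all proofs we take $\sigma=1$, and write $v=s^2$ and $R=R_K(f)$.

\subsection{Notation and matrix results}

Let $\ell_i=\sum_j\lambda_jw_{ji}$ be the total weight on the $i^{\rm th}$ difference, and let $\pi_{ji}=\lambda_jw_{ji}/\ell_i$, so that $\sum_j\pi_{ji}=1$. For an interval $J\subseteq\{1,\ldots,n\}$, let $D_J$ be the $m^{\rm th}$ difference matrix for vectors indexed by $J$. Its rows are the $i$ with $\{i,\ldots,i+m\}\subseteq J$, and $L_J$ is the diagonal matrix of their weights $\ell_i$. Define
\begin{gather*}
S_J=D_J\ts L_JD_J,\qquad A_J=(I+S_J)^{-1},\qquad T_J=D_JD_J\ts,\qquad G_J=(I+L_J^{1/2}T_JL_J^{1/2})^{-1},\\
h_J=\log|I+S_J|-\log|S_J|_+=\log|L_J^{-1}+T_J|-\log|T_J|=-\log|I-G_J| .
\end{gather*}
The eigenvalues of $A_J$ are those of $G_J$ together with $m$ ones. If $|J|\le m$ we set $A_J=I$ and $h_J=0$. For vectors restricted to $J$, let
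$$
\cN_J(u)=\|u\|_J^2+u\ts S_Ju,\qquad \cE_J(g)=\|g-f\|_J^2+g\ts S_Jg .
$$
Then $\cE_J(g+u)\le2\cE_J(g)+2\cN_J(u)$ and $\cN_J(g-g')\le2\cE_J(g)+2\cE_J(g')$. The subscript is dropped when $J=\{1,\ldots,n\}$.

Differentiating the first two expressions for $h$ with respect to $\log\lambda_j$ shows that (\ref{update}) is $\lambda_j^*=\min\{\lambda_{\max},\,v\lambda_je_j/P_j(\hat f_\lambda)\}$, where
$$
e_j=\sum_i\pi_{ji}G_{ii}>0,\qquad P_j(g)=\lambda_j\,g\ts S_jg .
$$
In place of $l_r$ we work with
\begin{gather*}
F(\lambda)=-2v\,l_r(\lambda)-\|\epsilon\|^2=\sum_i\Psi_i(\hat f_\lambda,\lambda)+vh(\lambda),\\
\Psi_i(g,\lambda)=(g_i-f_i)^2-2\epsilon_i(g_i-f_i)+\ell_i(Dg)_i^2 .
\end{gather*}
Note that $\hat f_\lambda$ minimizes $\sum_i\Psi_i(g,\lambda)$ over $g$. For a constant weight $\Lambda>0$, put
$$
\phi_p(\Lambda)=\frac1\pi\int_0^\pi\frac{{\rm d}\omega}{[1+\Lambda\{2\sin(\omega/2)\}^{2m}]^{p}},\qquad
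\kappa(\Lambda)=1-\frac{\phi_2(\Lambda)}{\phi_1(\Lambda)},\qquad d(\Lambda)=N\min(1,\Lambda^{-1/(2m)}).
$$
Finally, a {\em cutoff} for a union of cells $\Omega$ is a sequence $0\le\chi_i\le1$ which equals one within distance $m$ of $\Omega$, vanishes at distance $N/3$ or more from $\Omega$, and has $|\Delta^k\chi|\le CN^{-k}$ for $k\le m$. Cutoffs exist when $N\ge12m$.

\begin{lemma}\label{lem.matrix}
\begin{enumerate}
\item[(a)] $\tr A_J$, $\tr G_J^2$ and $h_J$ are non-increasing in each $\ell_i$. If $\ell\equiv\Lambda$ on $J$, then $\tr G_J^p=|J|\phi_p(\Lambda)+O(1)$ for $p=1,2$, and $h_J\le C|J|\Lambda^{-1/(2m)}$. Also $\log|T_J|=m^2\log|J|+O(1)$.
\item[(b)] $N\phi_p(\Lambda)\asymp d(\Lambda)$ for $p=1,2$. For $\Lambda\ge1/2$, $\kappa(\Lambda)$ is bounded away from 0 and 1, and both $\log\{2m\kappa(\Lambda)\}$ and ${\rm d}\log\kappa/{\rm d}\log\Lambda$ are $O(\Lambda^{-1/(2m)})$.
\item[(c)] $h\ge\sum h_J$ for any collection of disjoint intervals $J$. If $J$ is partitioned into intervals $J'$, then $\tr A_J\le\sum\tr A_{J'}$.
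\item[(d)] If $U$ is a union of $k$ intervals of row indices, then $G_{UU}-\{(G^{-1})_{UU}\}^{-1}$ is positive semi-definite with trace at most $2mk$.
\item[(e)] Let $J$ be an interval made of whole cells, on which $\Lambda/2\le\ell_i\le2\Lambda$, where $\Lambda\ge1$ and $d=d(\Lambda)\ge12m$. For any cutoff $\chi$ and vector $u$,
$$
\sum_i\ell_i\big[\{D_J(\chi u)\}_i-\chi_i(D_Ju)_i\big]^2\le Cd^{-2}\cN_J(u),\qquad\text{and so}\qquad\cN_J(\chi u)\le C\cN_J(u).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The eigenvalues of $S_J$ increase with each $\ell_i$, which gives the monotonicity. The Toeplitz matrix $T_J$, of order $k$ say, differs by rank at most $2m$ from the circulant with eigenvalues $\{2\sin(\pi i/k)\}^{2m}$, $0\le i<k$. With the circulant in place of $T_J$, each diagonal entry of $G_J^p$ is a Riemann sum of a function of bounded variation, and equals $\phi_p(\Lambda)+O(1/k)$. Both versions of $G_J$ have norm at most one, so the trace formula follows.

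The $i^{\rm th}$ smallest eigenvalue of $T_J$ is at least $c(i/|J|)^{2m}$. For $i>4m$ this follows by interlacing. For smaller $i$ it holds because $D_J$ is a product of $m$ first difference matrices, each of full row rank with singular values at least $1/|J|$. Hence, with $a=|J|\Lambda^{-1/(2m)}$,
$$
h_J\le\sum_{i\ge1}\log\{1+C(a/i)^{2m}\}\le a\int_0^\infty\log(1+Cx^{-2m})\,{\rm d}x\le Ca .
$$
For the determinant take $J=\{1,\ldots,|J|\}$, and place above $D_J$ the $m$ rows that return $\Delta^kg_1$ for $0\le k<m$. The resulting square matrix has determinant one, and the first $m$ columns of its inverse form the matrix $Q$ with $Q_{ik}=\binom{i-1}{k}$. Jacobi's identity for complementary minors gives $|T_J|=|Q\ts Q|$. Now $(Q\ts Q)_{kl}\sim|J|^{k+l+1}/\{k!\,l!\,(k+l+1)\}$ and the Hilbert matrix is non-singular, so $|T_J|\asymp|J|^{m^2}$.

(b) Let $b=\Lambda^{1/(2m)}$ and $a_p=\pi^{-1}\int_0^\infty(1+z^{2m})^{-p}{\rm d}z$. Substituting $z=2b\sin(\omega/2)$ and using $(1+z^{2m})^{-p}\le z^{-2}$ gives $\phi_p(\Lambda)=a_p/b+O(b^{-2})$ for $p\le3$ and $\Lambda\ge1/2$. Also $\Lambda\phi_p'=-p(\phi_p-\phi_{p+1})$, and integration by parts gives $a_{p+1}=a_p\{1-1/(2mp)\}$. So $\kappa=1/(2m)+O(1/b)$, and ${\rm d}\log\phi_p/{\rm d}\log\Lambda=-1/(2m)+O(1/b)$ for $p=1,2$. This proves the claims for large $\Lambda$. For bounded $\Lambda$ they follow from continuity, since $\phi_p(0)=1$ and $0<\kappa(\Lambda)<1$ for $\Lambda>0$.

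(c) Let $U$ collect the rows of all the $D_J$, so that $T_{UU}$ is block diagonal. Then $h-\sum h_J$ is the difference between the log determinants of the Schur complements of the $U$ block in $L^{-1}+T$ and in $T$. This is non-negative because Schur complements preserve the semi-definite ordering. The second claim holds because $S_J$ dominates the direct sum of the $S_{J'}$.

(d) $G^{-1}$ has half-bandwidth $m$, so its block linking $U$ to the complement of $U$ has rank at most $2mk$. By block inversion the stated difference is positive semi-definite and of at most that rank. It is also bounded above by $I$.

(e) With $b=\Lambda^{1/(2m)}$ we have the interpolation inequality $b^k\|\Delta^ku\|\le C(\|u\|+b^m\|\Delta^mu\|)$ on $J$, for $k\le m$. To see this, cover $J$ by intervals of $2m\lceil b\rceil$ points, with bounded overlap, so that any $m+1$ consecutive points lie in one of them. On each interval write $u=u_1+u_2$, where $u_1$ is the polynomial of degree below $m$ that matches the first $m$ values. Repeated summation gives $b^k\|\Delta^ku_2\|\le Cb^m\|\Delta^mu\|$, while $b^k\|\Delta^ku_1\|\le C\|u_1\|$ by equivalence of norms on polynomials. By Leibniz's rule, the square bracket in (e) is $\sum_{k=1}^m\binom mk\Delta^k\chi_i\,\Delta^{m-k}u_{i+k}$. The result follows because $b/N=1/d$.
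\end{proof}

\subsection{An ascent inequality for part of the domain}

For a union of cells $\Omega$, let $\comp(\Omega)$ be its number of connected components, and let $H_\Omega(\lambda)=\log|(L^{-1}+T)_{\Omega\Omega}|$. The next lemma uses the majorizing function of \citet{balaji2026}. Jensen's inequality accommodates overlapping penalties, and Lemma \ref{lem.matrix}(d) localizes the bound.

\begin{lemma}\label{lem.ascent}
Let $\lambda_j'=\rho_j\lambda_j$ with $\rho_j>0$, and evaluate $\pi$, $G$, $e_j$ and $P_j=P_j(\hat f_\lambda)$ at $\lambda$. Then
\begin{equation}
H_\Omega(\lambda')-H_\Omega(\lambda)\le\sum_j(\rho_j^{-1}-1)\sum_{i\in\Omega}\pi_{ji}G_{ii}+2m\comp(\Omega). \label{major}
\end{equation}
If every $\rho_j$ lies between 1 and $ve_j/P_j$, as it does under (\ref{update}), then
\begin{equation}
(\rho_j-1)P_j+v(\rho_j^{-1}-1)e_j\le0\quad\text{for each }j, \label{cancel}
\end{equation}
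and $F(\lambda')\le F(\lambda)$.
\end{lemma}

\begin{proof}
Let $\tilde G=\{(G^{-1})_{\Omega\Omega}\}^{-1}$. By concavity of the log determinant, the left side of (\ref{major}) is at most $\sum_{i\in\Omega}\tilde G_{ii}(\ell_i/\ell_i'-1)$. Jensen's inequality gives $\ell_i/\ell_i'=(\sum_j\pi_{ji}\rho_j)^{-1}\le\sum_j\pi_{ji}/\rho_j$. By Lemma \ref{lem.matrix}(d), $\tilde G_{ii}\le G_{ii}$ and $\sum_{i\in\Omega}(G_{ii}-\tilde G_{ii})\le2m\comp(\Omega)$. This proves (\ref{major}), and shows that its last term is unnecessary when $\Omega$ is the whole domain. The left side of (\ref{cancel}) is $(\rho_j-1)(P_j-ve_j/\rho_j)\le0$. Substituting $\hat f_\lambda$ for $\hat f_{\lambda'}$ in $F(\lambda')$ shows that $F(\lambda')-F(\lambda)$ is at most the sum of these expressions over $j$.
\end{proof}

\subsection{High restricted likelihood implies small error}

We use the Hanson-Wright inequality \citep{rudelson2013}: under Assumption 1, for any fixed matrix $Q$,
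$$
\Pr(|\epsilon\ts Q\epsilon-\tr Q|>x)\le2\exp\{-c\min(x^2/\|Q\|_F^2,\;x/\|Q\|)\},
$$
where $\|Q\|_F$ and $\|Q\|$ are the Frobenius and spectral norms. Fix an interval $J$, non-negative weights $\ell_i$ on it, and $0<\delta\le1/2$. Writing $g=A_Jf+u$, we have $\cE_J(g)=f\ts(I-A_J)f+\cN_J(u)$, so that
\begin{align*}
Z&=\sup_g\{2|\langle\epsilon,g-f\rangle_J|-(1-\delta)\cE_J(g)\}\\
&=\epsilon\ts A_J\epsilon/(1-\delta)+2|\epsilon\ts(I-A_J)f|-(1-\delta)f\ts(I-A_J)f .
\end{align*}
Apply the Hanson-Wright inequality to the quadratic form, using $\|A_J\|_F^2\le\tr A_J$, and the sub-Gaussian tail bound to the linear form, using $\|(I-A_J)f\|^2\le f\ts(I-A_J)f$. This gives
\begin{equation}
\Pr\Big(Z>\frac{1+\delta}{1-\delta}\tr A_J+x\Big)\le4e^{-c\delta x}\qquad(x\ge0). \label{tail}
\end{equation}
A weighted union bound, of the type used in model selection \citep{barron1999}, makes this uniform in $\lambda$ at a cost of $O(1)$ per cell.

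\begin{lemma}\label{lem.coercive}
There are an $\eta\in(0,1/4]$, depending only on $m$ and $\tau$, and a random variable $X\ge0$ with $\E e^{cX}\le e^{CK}$, such that
$$
F(\lambda)\ge\eta\{\cE(\hat f_\lambda)+h(\lambda)\}-X\qquad\text{for all positive $\lambda$ and all }v\ge1-\eta .
$$
\end{lemma}

\begin{proof}
Fix a cell $I_k$, and let $x_i=(i-1/2)/N-k+1\in[0,1)$ be the position within it. Let $\mu=\max(\lambda_k,\ldots,\lambda_{k+r})$ and $d=d(\mu)$. Each of the $r+1$ weights on the cell is at least $\min(x_i,1-x_i)^r/r!$. So $\ell_i\le\mu$, and since $r\le2m-1$,
\begin{equation}
\ell_i\ge c\mu\min(x_i,1-x_i)^{2m-1}. \label{lower}
\end{equation}

We first show that the ends of the cell, where the weight may almost vanish, carry few degrees of freedom. Let $J$ be $\{i:x_i<\zeta\}$ or $\{i:x_i\ge1-\zeta\}$, with $\zeta\le1/2$. For any weights satisfying (\ref{lower}) we claim that
\begin{equation}
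\tr A_J\le C(1+\zeta^{1/(2m)}d). \label{ends}
\end{equation}
If $\mu\le1$ or $\zeta N<1$, this follows from $\tr A_J\le|J|$ and holds for all weights. Otherwise number the points $u=1,2,\ldots$ from the end of the cell, and put $u_0=\max(1,\mu N^{1-2m})$. Using Lemma \ref{lem.matrix}(c), split $J$ into the first point, the possibly empty block $J'=\{2\le u\le u_0\}$, and the dyadic blocks $2^au_0<u\le2^{a+1}u_0$. The diagonal entry of $T_{J'}^{-1}$ for the difference starting at point $u$ is the least squared norm of a vector whose $m^{\rm th}$ differences form the corresponding unit vector. A truncated power supported on the first $u$ points shows that it is at most $Cu^{2m-1}$. Hence, if $J'$ is not empty,
$$
\tr G_{J'}\le\tr(L_{J'}^{-1}T_{J'}^{-1})\le Cu_0N^{2m-1}/\mu=C .
$$
By Lemma \ref{lem.matrix}(a,b), a dyadic block starting at $u$ contributes at most $C+C(u/N)^{1/(2m)}d$. Since $(u/N)^{1/(2m)}d\ge1$ for $u\ge u_0$, the first term can be absorbed in the second. Summing the geometric series proves (\ref{ends}).

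Now take $\zeta\le1/4$ and let $J_0=\{i:\zeta\le x_i<1-\zeta\}$ be the middle of the cell. Since $\ell_i\le\mu$, Lemma \ref{lem.matrix}(a,b) gives
\begin{equation}
h_{J_0}\ge\tr G_{J_0}+\tfrac12\tr G_{J_0}^2\ge\tr A_{J_0}+c_0d-C, \label{slack}
\end{equation}
with $c_0>0$ independent of $\zeta$. Fix $\zeta$ so small that the two ends together contribute at most $c_0d/4+C$ in (\ref{ends}), even with the constant in (\ref{lower}) halved. With this $\zeta$ we also have $\tr A_{J_0}\le C(d+1)$.

Next we replace $\ell$ by a lower bound $\underline\ell$ from a finite family. Let $\delta$ be small, and let $a_0$ be the least integer with $2^{-a_0}\le\delta\zeta^r/r!$.
\begin{itemize}
\item If $\mu<4^{-m}\delta$, take $\underline\ell=0$.
\item If $4^{-m}\delta\le\mu<N^{2m}$, let $2^a\le\mu<2^{a+1}$ and round $\lambda_k,\ldots,\lambda_{k+r}$ down to multiples of $2^{a-a_0}$. The largest remains at least $2^a$. So the resulting $\underline\ell$ satisfies (\ref{lower}) with half the constant, and $\ell\le(1+\delta)\underline\ell$ on $J_0$.
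\item If $\mu\ge N^{2m}$, take $\underline\ell_i=N^{2m}\min(x_i,1-x_i)^r/r!$.
\end{itemize}
Let $\underline A$ be $A_{I_k}$ computed with $\underline\ell$. In the first two cases $\tr\underline A\le(1+\delta)\tr A_{J_0}+c_0d/4+C$, where the first case uses $\|S_{J_0}\|\le4^m\mu$. In the third case $d\le1$, and $\tr\underline A\le C$ by (\ref{ends}) applied to the two halves of the cell. By (\ref{slack}) we can therefore fix $\delta\le1/2$ so that, in every case,
$$
(1-\delta)h_{J_0}\ge\frac{1+\delta}{1-\delta}\tr\underline A+c_0d/2-C .
$$

Let $X^{(k)}$ be the positive part of
$$
\sup_{\lambda,g}\big[2\langle\epsilon,g-f\rangle_{I_k}-(1-\delta)\{\cE_{I_k}(g)+h_{J_0}\}\big].
$$
Replacing $\ell$ by $\underline\ell$ can only decrease $\cE_{I_k}(g)$. There are boundedly many $\underline\ell$ for each $a$, and boundedly many in total from the first case, the third case and negative $a$. So (\ref{tail}) gives
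$$
\Pr(X^{(k)}>C+x)\le Ce^{-cx}\Big\{1+\sum_{1\le2^a\le N^{2m}}e^{-c\,d(2^a)}\Big\}\le Ce^{-cx}.
$$
The $X^{(k)}$ depend on disjoint sets of errors, so $X=\sum_kX^{(k)}$ has the stated exponential moment. Summing over cells, with $\sum_k\cE_{I_k}\le\cE$ and Lemma \ref{lem.matrix}(c), gives $F\ge\delta\cE(\hat f_\lambda)+(v-1+\delta)h-X$. Take $\eta=\delta/2$.
\end{proof}

The lemma remains true if $\eta$ is reduced. Using Lemma \ref{lem.matrix}(b), we reduce it so that $1-\eta>\sup_{\Lambda\ge1}\kappa(\Lambda)$. This is the $\eta$ of Theorem \ref{thm.main}.

\subsection{The update where only noise is visible}

For each $j$, let $V_j$ be the union of cells $j-r-1,\ldots,j+1$ and let $W_j$ be the union of cells $j-r-4,\ldots,j+4$, omitting cells that do not exist. Then $P_j(g)\le g\ts S_{V_j}g$, and the weights on $W_j$ involve only the $\lambda_k$ with $|k-j|\le r+4$. The amount of signal visible near $j$ at penalty level $\Lambda$ is measured by
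$$
q_j(\Lambda)=\min_g\{\|f-g\|_{W_j}^2+\Lambda\|D_{W_j}g\|^2\},
$$
which is non-decreasing in $\Lambda$. Write $W=W_j$, and let $\Pi_j$ be the diagonal matrix of the $\pi_{ji}$ for the rows of $D_W$. The vector $L_W^{1/2}D_WA_W\epsilon$ has covariance matrix $G_W-G_W^2$, so for fixed $\lambda$,
$$
\nu_j=\E P_j(A_W\epsilon)=\tr\{\Pi_j(G_W-G_W^2)\}.
$$
Let $\Gamma\le N^{2m}$ belong to $\{1,2,4,\ldots\}$, and let $C_1$ be a large constant. Call $(j,\Gamma)$ {\em quiet} if the following hold, with $d=d(\Gamma)$, for all $\lambda$ such that $\Gamma/2\le\lambda_k\le4\Gamma$ whenever $|k-j|\le r+4$:
\begin{gather}
\cN_W(A_W\epsilon)=\epsilon\ts A_W\epsilon\le C_1d,\qquad |P_j(A_W\epsilon)-\nu_j|\le d^{3/4}, \label{quiet1}\\
2|\langle\epsilon,g-f\rangle_{I_j}|\le\cE_{I_j}(g)+C_1d\quad\text{for all }g\qquad(\text{if }j\le K). \label{quiet2}
\end{gather}

\begin{lemma}\label{lem.quiet}
Let $X_1$ be the sum of $d(\Gamma)$ over all pairs $(j,\Gamma)$ that are not quiet. For a suitable $C_1$, $\E X_1\le CK$.
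\end{lemma}

\begin{proof}
By monotonicity, the first part of (\ref{quiet1}) and condition (\ref{quiet2}) need only be checked at $\ell\equiv\Gamma/2$. The relevant traces are then $O(d)$. So for large $C_1$ these conditions fail with probability at most $Ce^{-cd}$, by the Hanson-Wright inequality and (\ref{tail}).

For fixed $\lambda$, $P_j(A_W\epsilon)$ is a non-negative quadratic form whose matrix has norm at most one and trace $O(d)$. It differs from $\nu_j$ by more than $d^{3/4}/2$ with probability at most $2e^{-c\sqrt d}$. Apply this on a grid of mesh $1/d$ in the relevant $\log\lambda_k$, which has at most $Cd^C$ points. Let $u=A_W\epsilon$, and let primes denote values at the nearest grid point. Then $(I+S_W')(u'-u)=(S_W-S_W')u$, so $\cN_W(u'-u)\le Cd^{-2}\cN_W(u)$. Moving to the grid point therefore changes $P_j(A_W\epsilon)$ by at most $C\epsilon\ts A_W\epsilon/d$, which is $O(1)$ when the first part of (\ref{quiet1}) holds. Taking expectations shows that it changes $\nu_j$ by $O(1)$. Hence $(j,\Gamma)$ fails to be quiet with probability at most $Cd^Ce^{-c\sqrt d}$, the bound being trivial for bounded $d$. The $d(\Gamma)$ form a geometric sequence bounded below by one, so summing gives the result.
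\end{proof}

The next lemma evaluates the update at $j$ without any assumption on the smoothing parameters far from $j$.

\begin{lemma}\label{lem.step}
There are constants $\bar d\ge12m$ and $\bar\gamma>0$ for which the following holds. Let $\Lambda\ge1$ and $d=d(\Lambda)\ge\bar d$, and let $\Gamma$ be the power of two with $\Gamma\le\Lambda<2\Gamma$. Suppose that $(j,\Gamma)$ is quiet and that
$$
\xi=\max_{|k-j|\le r+4}|\log(\lambda_k/\Lambda)|\le\log2,\qquad q_j(\Lambda)\le\bar\gamma d,\qquad\cE_{W_j}(\hat f_\lambda)\le d^3 .
$$
Then $\cE_{V_j}(\hat f_\lambda)\le Cd$, $e_j\asymp P_j(\hat f_\lambda)\asymp d$, and
\begin{equation}
\left|\log\frac{P_j(\hat f_\lambda)}{\kappa(\Lambda)e_j}\right|\le C\left[\xi\Lambda^{-1/(2m)}+d^{-1/4}+\{q_j(\Lambda)/d\}^{1/2}\right]. \label{onestep}
\end{equation}
\end{lemma}

\begin{proof}
We start with the traces. On $W=W_j$ each $\ell_i$ is an average of the nearby $\lambda_k$, so $|\log(\ell_i/\Lambda)|\le\xi$. Divide the rows of $D_W$ into $O(\sqrt d)$ consecutive blocks of length $\asymp N/\sqrt d$, each within one cell. On a cell the $w_{ki}$ have slope $O(1/N)$ in $i$, so $\ell_i$ varies by a factor $1+O(d^{-1/2})$ within a block.

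First replace $\ell_i$ by its value at the start of its block. This changes $G_W=(I+Q)^{-1}$, say, into $E^{-1}(E^{-2}+Q)^{-1}E^{-1}$, where $E$ is diagonal and $\|E-I\|\le Cd^{-1/2}$. Since
$$
(E^{-2}+Q)^{-1}-G_W=(E^{-2}+Q)^{-1}(I-E^{-2})G_W ,
$$
the change has trace norm at most $Cd^{-1/2}\tr G_W\le C\sqrt d$. Then replace $T_W$ by the block diagonal matrix whose blocks are the circulants in the proof of Lemma \ref{lem.matrix}(a). The resulting further change has rank $O(\sqrt d)$ and norm at most one. So both $G_W$ and $G_W^2$ have changed by $O(\sqrt d)$ in trace norm. For $p=1,2$, the $i^{\rm th}$ diagonal entry of the $p^{\rm th}$ power of the final matrix is $\phi_p(\ell_i)\{1+O(d^{-1/2})\}+O(\sqrt d/N)$. Using Lemma \ref{lem.matrix}(d) to pass from $G$ to $G_W$, we obtain
$$
e_j=\sum_i\pi_{ji}\phi_1(\ell_i)+O(\sqrt d),\qquad \nu_j=\sum_i\pi_{ji}\phi_1(\ell_i)\kappa(\ell_i)+O(\sqrt d).
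$$
Both sums are $\asymp d$, since $\pi_{ji}\asymp w_{ji}$ and $\sum_iw_{ji}\asymp N$. So for large $\bar d$, Lemma \ref{lem.matrix}(b) gives
\begin{equation}
\log[\nu_j/\{\kappa(\Lambda)e_j\}]=O(\xi\Lambda^{-1/(2m)}+d^{-1/2}). \label{traces}
\end{equation}

We now turn to the fit. On $W$ write $\hat f_\lambda=A_Wf+A_W\epsilon+u$, so that $u$ is the effect of the data outside $W$. We have $\cE_W(A_Wf)\le2q_j(\Lambda)$ and $\cN_W(A_W\epsilon)\le Cd$, and hence $\cN_W(u)\le Cd^3$. Subtracting the normal equations for $A_Wy$ from those for $\hat f_\lambda$ gives $z\ts(I+S_W)u=0$, for every $z$ that vanishes on the $m$ points at each end of $W$ that is not an end of the domain.

This allows the argument of Caccioppoli's inequality. Let $J$ be an interval of cells, let $J'\subseteq W$ be $J$ together with its adjacent cells, and let $\chi$ be a cutoff for $J$. Taking $z=\chi u$ gives
$$
\cN_J(u)\le\sum_i\chi_i\{u_i^2+\ell_i(Du)_i^2\}=-\sum_i\ell_i(Du)_i\big[\{D(\chi u)\}_i-\chi_i(Du)_i\big]\le Cd^{-1}\cN_{J'}(u),
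$$
by the Cauchy-Schwarz inequality and Lemma \ref{lem.matrix}(e). Three applications lead from $W_j$ to $V_j$, and give $\cN_{V_j}(u)\le C$.

It follows that $\cE_{V_j}(\hat f_\lambda)\le Cd$. Since $P_j^{1/2}$ is a seminorm, it also follows that
$$
|P_j(\hat f_\lambda)^{1/2}-P_j(A_W\epsilon)^{1/2}|\le\{2q_j(\Lambda)\}^{1/2}+C .
$$
By (\ref{quiet1}), $P_j(A_W\epsilon)=\nu_j+O(d^{3/4})$. For small $\bar\gamma$ and large $\bar d$, these two facts and (\ref{traces}) give (\ref{onestep}) and $P_j(\hat f_\lambda)\asymp d$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}

Fix the errors and $v\in[1-\eta,2]$. Apart from the definition of one further random variable in Step 3, the argument is deterministic. It uses two constants, $\gamma\le\min(1,\bar\gamma)$ and $d_*\ge\bar d$. Until they are finally fixed in Step 4, no constant $C$ depends on them.

Define the common path by
$$
\Lambda_0=1,\qquad\Lambda_{t+1}=v\Lambda_t/\kappa(\Lambda_t),\qquad d_t=d(\Lambda_t).
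$$
By the choice of $\eta$, we have $1+c\le\Lambda_{t+1}/\Lambda_t\le C$. So $d_t$ decreases geometrically, $d_{t+1}\asymp d_t$ and $\sum_t\Lambda_t^{-1/(2m)}\le C$. Lemma \ref{lem.matrix}(b) then gives $\Lambda_t\asymp(2mv)^t$, and hence
\begin{equation}
Kd_t\asymp n\theta^t . \label{rate}
\end{equation}
Suppose for now that $N\ge d_*$, and let $t_*$ be the last $t$ with $d_t\ge d_*$. Steps 1 to 4 concern $t\le t_*$.

\medskip
\noindent{\em Step 1: undisturbed parameters follow the common path.}
Say that $j$ is {\em flagged} at step $t$ if at least one of the following holds:
\begin{enumerate}
\item[(S)] $q_j(\Lambda_t)>\gamma d_t$;
\item[(N)] $(j,\Gamma)$ is not quiet, where $\Gamma$ is the power of two with $\Gamma\le\Lambda_t<2\Gamma$;
\item[(E)] $\cE_{W_j}(\hat f^t)>d_t^3$, with the weights given by $\lambda^t$.
\end{enumerate}
Let $\mathcal B_{-1}$ be empty. Let $\mathcal B_t$ consist of the indices that are flagged at step $t$ or lie within distance $r+4$ of $\mathcal B_{t-1}$. Call $j$ {\em free} at $t$ if $j\notin\mathcal B_t$. If $j$ is free at $t$, then it is free at all earlier steps, and every $k$ with $|k-j|\le r+4$ is free at $t-1$.

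Let $\xi_t$ be the maximum of $|\log(\lambda_j^t/\Lambda_t)|$ over the $j$ that are free at $t-1$, or zero if there are none. We show by induction that $\xi_t\le\log2$ for $t\le t_*$, starting from $\xi_0=0$. Suppose that this holds up to step $t<t_*$, and let $j$ be free at $t$. Lemma \ref{lem.step} applies to $j$ at every step $u\le t$. Provided that the upper limit is not reached, the left side of (\ref{onestep}) is the absolute change in $\log(\lambda_j^u/\Lambda_u)$ from step $u$ to step $u+1$. Since $q_j(\Lambda_u)\le q_j(\Lambda_t)\le\gamma d_t$, summing the geometric series gives
$$
\xi_{t+1}\le C\sum_{u\le t}\xi_u\Lambda_u^{-1/(2m)}+C(d_*^{-1/4}+\gamma^{1/2}).
$$
The same holds at the earlier steps, so the discrete Gronwall inequality gives $\xi_{t+1}\le C(d_*^{-1/4}+\gamma^{1/2})$. Fix $\gamma$ so that this is at most $\log2$ for all large enough $d_*$. The value proposed for $\lambda_j^{t+1}$ is then at most $2\Lambda_{t+1}\le N^{2m}$, so the upper limit is indeed inactive. This completes the induction.

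Thus Lemma \ref{lem.step} applies to every index that is free at $t$. In particular, if $k\le K$ is free at $t$, then with the weights given by $\lambda^t$,
\begin{equation}
\ell_i\in[\Lambda_t/2,2\Lambda_t]\text{ on }W_k,\qquad\cE_{V_k}(\hat f^t)\le Cd_t,\qquad
\Big|\sum_{i\in I_k}\Psi_i(g,\lambda^t)\Big|\le2\cE_{V_k}(g)+Cd_t \label{free}
\end{equation}
for every $g$, the last bound coming from (\ref{quiet2}).

\medskip
\noindent{\em Step 2: a restricted likelihood for the disturbed region.}
Let $\Omega_t$ be the union of the cells $I_k$ with $k\in\mathcal B_t$ and $k\le K$. For any union of cells $\Omega$ define
$$
\Phi_t(\Omega)=\sum_{i\in\Omega}\Psi_i(\hat f^t,\lambda^t)+v\{H_\Omega(\lambda^t)-m^2\comp(\Omega)\log N\}.
$$
By Lemma \ref{lem.matrix}(a), $\log|T|\ge m^2\log N-C$. So $F(\lambda^t)\le\Phi_t(\{1,\ldots,n\})+C$. We claim that
\begin{align}
\Phi_t(\Omega\cup I_k)&\le\Phi_t(\Omega)+Cd_t&&\text{if $k$ is free at $t$}, \label{add}\\
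\Phi_t(\Omega_t)&\le\Phi_{t-1}(\Omega_t)+Cd_t\comp(\Omega_t)&&\text{if }t\ge1. \label{advance}
\end{align}

For (\ref{add}), assume that $I_k$ is not in $\Omega$. The added terms $\Psi_i$ sum to $O(d_t)$, by (\ref{free}). Let $\Omega'$ consist of the cells of $\Omega$ adjacent to $I_k$, and let there be $a\in\{0,1,2\}$ of them. The log principal minors of a positive definite matrix form a submodular set function (Koteljanskii's inequality; \citealp[\S 7.8]{horn2013}), so
$$
H_{\Omega\cup I_k}-H_\Omega\le H_{\Omega'\cup I_k}-H_{\Omega'} .
$$
The set $\Omega'\cup I_k$ is an interval of at most three cells on which $\ell_i\ge\Lambda_t/2$. By Lemma \ref{lem.matrix}(a), $H_{\Omega'\cup I_k}\le m^2\log N+Cd_t$. The matrix defining $H_{\Omega'}$ is block diagonal with $a$ blocks, so the same lemma gives $H_{\Omega'}\ge am^2\log N-C$. Adding $I_k$ changes the number of components by $1-a$. The terms in $\log N$ therefore cancel, and (\ref{add}) follows.

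For (\ref{advance}), write $\Omega=\Omega_t$ and $\rho_j=\lambda_j^t/\lambda_j^{t-1}$. Call a cell a {\em border} cell if it is outside $\Omega$ and adjacent to it. There are at most $2\comp(\Omega)$ border cells, and their indices are free at both $t-1$ and $t$. Let $\chi$ be a cutoff for $\Omega$, and put $g=\hat f^t+\chi(\hat f^{t-1}-\hat f^t)$. By the optimality of $\hat f^t$,
$$
\sum_i\Psi_i(\hat f^t,\lambda^t)\le\sum_i\Psi_i(g,\lambda^t).
$$
Outside $\Omega$ and the border cells, the terms on the two sides agree. On $\Omega$, $\Psi_i(g,\lambda^t)=\Psi_i(\hat f^{t-1},\lambda^t)$. For a border cell $I_k$, apply (\ref{free}) at both steps to get $\cN_{V_k}(\hat f^{t-1}-\hat f^t)\le Cd_t$. Lemma \ref{lem.matrix}(e) then gives $\cE_{V_k}(g)\le Cd_t$, so by (\ref{free}) the cell contributes $O(d_t)$ to each side. Combining this with (\ref{major}) gives
$$
\Phi_t(\Omega)-\Phi_{t-1}(\Omega)\le\sum_j\sum_{i\in\Omega}\pi_{ji}\big\{(\rho_j-1)\ell_i(D\hat f^{t-1})_i^2+v(\rho_j^{-1}-1)G_{ii}\big\}+Cd_t\comp(\Omega),
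$$
where $\pi$, $\ell$ and $G$ are evaluated at $\lambda^{t-1}$. If weight $j$ is supported within $\Omega$, its inner sum is the left side of (\ref{cancel}). It is therefore non-positive, however large the step in $\lambda_j$. If weight $j$ is supported outside $\Omega$, its inner sum is zero. Each remaining weight has a border cell in its support, so there are at most $2(r+1)\comp(\Omega)$ of them and their indices are free at $t-1$. For these $\rho_j\asymp1$, while $e_j$ and $P_j(\hat f^{t-1})$ are $O(d_t)$. This proves (\ref{advance}).

\medskip
\noindent{\em Step 3: summing the costs.}
At $\lambda^0$ the matrix $A$ is not random, and $\cE(Af)\le R$ because every $b_k\ge1$ in (\ref{oracle}). The quadratic form $Q_k=\sum_{i\in I_k}\{\epsilon_i^2+(A\epsilon)_i^2+(DA\epsilon)_i^2\}$ has a matrix of norm at most 3 and trace at most $4N$. So $X_0=\sum_k(Q_k-8N)_+$ has $\E X_0\le CK$, by the Hanson-Wright inequality. Now $\Psi_i(g,\lambda^0)\le2(g_i-f_i)^2+\epsilon_i^2+(Dg)_i^2$ and $\|T\|\le4^m$. It follows that
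\begin{equation}
\Phi_0(\Omega)\le C(R+X_0+Na)\quad\text{for any union $\Omega$ of $a$ cells}. \label{initial}
\end{equation}

Let $n_t$ be the number of indices flagged for the first time at step $t$, and put
$$
Y=\sum_{t\le t_*}n_td_t .
$$
The set $\mathcal B_t$ is a union of intervals, with one of radius $(r+4)(t-u)$ around each index first flagged at step $u\le t$. So $\comp(\Omega_t)$ and the number of cells in $\Omega_t\setminus\Omega_{t-1}$ are both at most $C\sum_{u\le t}n_u$. Add the cells of $\Omega_t\setminus\Omega_{t-1}$ using (\ref{add}) at step $t-1$, when they are still free, and then apply (\ref{advance}). This gives
$$
\Phi_t(\Omega_t)\le\Phi_{t-1}(\Omega_{t-1})+Cd_t\sum_{u\le t}n_u .
$$
Since $\sum_{t\ge u}d_t\le Cd_u$ and $d_0=N$, summation and (\ref{initial}) yield $\Phi_t(\Omega_t)\le C(R+X_0+Y)$. Adding all the remaining cells by (\ref{add}), we conclude that
\begin{equation}
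F(\lambda^t)\le C(R+X_0+Y+Kd_t)\qquad(t\le t_*). \label{Fbound}
\end{equation}

\medskip
\noindent{\em Step 4: bounding $Y$.}
Each index contributes to $Y$ at most once, so flags of type (N) contribute at most $X_1$.

For type (S), take $g$ and $b$ attaining the minimum in (\ref{oracle}). Let $R_j$ be the part of that sum coming from the cells in $W_j$, and let $b_*$ be the smallest $b_k$ among these cells. Suppose that (S) holds at step $t$. If $\Lambda_t\le b_*^{2m}$, then $\gamma d_t<q_j(\Lambda_t)\le R_j$. Otherwise $d_t\le N/b_*\le R_j$. The $W_j$ have bounded overlap, so these flags contribute at most $CR/\gamma$.

Bounded overlap also shows that at most $C\cE(\hat f^t)/d_t^3$ indices satisfy (E) at step $t$. Bounding $\cE(\hat f^t)$ by Lemma \ref{lem.coercive} and (\ref{Fbound}), we obtain
$$
Y\le X_1+CR/\gamma+C\sum_{t\le t_*}d_t^{-2}(R+X+X_0+Y+Kd_t).
$$
Here $\sum_{t\le t_*}d_t^{-2}\le Cd_*^{-2}$ and $\sum_{t\le t_*}d_t^{-1}\le C$. Fix $d_*$ large enough for Step 1, and so that the coefficient of $Y$ on the right is at most $1/2$. Both $\gamma$ and $d_*$ now depend only on $m$ and $\tau$. Since $K\le R$,
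$$
Y\le C\Xi_0,\qquad\text{where}\quad\Xi_0=R+X+X_0+X_1 .
$$
The variable $\Xi_0$ does not depend on $v$ or $t$, and $\E\,\Xi_0\le CR$.

\medskip
\noindent{\em Step 5: conclusion.}
We have $Kd_{t_*}\le CK\le CR$, and $F(\lambda^t)$ is non-increasing in $t$ by Lemma \ref{lem.ascent}. So (\ref{rate}) and (\ref{Fbound}) give
\begin{equation}
F(\lambda^t)\le C(n\theta^t+\Xi_0)\qquad\text{for all }t\ge0. \label{Ffinal}
\end{equation}
If instead $N<d_*$, then (\ref{Ffinal}) follows from Lemma \ref{lem.ascent} and (\ref{initial}) with $\Omega$ the whole domain, neither of which needs $N$ to be large.

Lemma \ref{lem.coercive} and (\ref{Ffinal}) give (\ref{main1}), with $\Xi$ a constant multiple of $\Xi_0$. They also give $-X\le\inf F\le C\Xi_0$. Since $2v\{\sup l_r-l_r(\lambda^t)\}=F(\lambda^t)-\inf F$, the upper bound in (\ref{main2}) follows.

The lower bound is trivial when $N<d_*$ or $t>t_*$, because then $n\theta^t\le CR$. Otherwise
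$$
d_t|\mathcal B_t|\le C\sum_{u\le t}n_u(t-u+1)d_t\le CY .
$$
Every free index has $e_j\ge cd_t$, so $h(\lambda^t)\ge\tr G=\sum_je_j\ge cKd_t-CY$. Lemma \ref{lem.coercive} now gives $F(\lambda^t)\ge cn\theta^t-C\Xi_0$, which completes the proof. \qed

\section{Beyond a given number of smoothing parameters \label{sec.K}}

The best $K$ depends on $f$. Lemma \ref{lem.coercive} holds at every $\lambda$, so the restricted likelihood can be used to compare runs that have not found a maximum. Let $\mathcal K$ consist of the powers of two from 1 to $n/(4m)$, and take $\lambda_{\max}\ge n^{2m}$. For each $K\in\mathcal K$ run the iteration from $(1,\ldots,1)$, with a common working variance, for $\lceil5m\log n\rceil$ steps. Let $\tilde f$ be the fit from the run that minimizes $-2l_r+\alpha K$. For fixed $m$ the whole computation takes $O(n\log^2n)$ arithmetic operations.

\begin{theorem}\label{thm.select}
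Let Assumption 1 hold, with $r\le2m-1$ and $n\ge4m$, and let $s^2$, which may depend on the data, satisfy (\ref{range}). There is an $\alpha_0\ge1$, depending only on $m$ and $\tau$, such that for every $\alpha\ge\alpha_0$ and every $f$,
$$
\E\|\tilde f-f\|^2\le C\alpha\min_{K\in\mathcal K}R_K(f).
$$
\end{theorem}

\begin{proof}
Let $F_K$ be the final value of $F$ in run $K$, let $X(K)$ be the variable of Lemma \ref{lem.coercive} for that run, and let $\hat K$ be the selected value, which minimizes $F_K+v\alpha K$. Since $2mv\ge3/2$, the number of steps ensures that $n\theta^t\le1$. So $\E(F_K)_+\le CR_K(f)$ by (\ref{Ffinal}). For any $K\in\mathcal K$,
$$
\eta\|\tilde f-f\|^2\le F_{\hat K}+X(\hat K)\le F_K+2\alpha K+\sum_{K'\in\mathcal K}\{X(K')-\alpha K'/2\}_+ .
$$
The term for $K'$ has expectation at most $c^{-1}\exp(CK'-c\alpha K'/2)$, and these have a bounded sum when $\alpha_0$ is large. Finally $K\le R_K(f)$.
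\end{proof}

\section{Two examples \label{sec.ex}}

The first example is the test of spatial adaptivity described in the introduction. For an integer $p\ge1$, let
$$
\mathcal F_p(M)=\Big\{f\in\mathbb{R}^n:\;n^{p-1}\sum_i|\Delta^pf_i|\le M\Big\}.
$$
This contains the values at the points $i/n$ of every function on $[0,1]$ whose $(p-1)^{\rm th}$ derivative has total variation at most $M$. Jumps are allowed when $p=1$, and kinks when $p=2$.

\begin{theorem}\label{thm.tv}
Under the conditions of Theorem \ref{thm.select}, with $\alpha\ge\alpha_0$, let $1\le p\le m$ and $M>0$. For all $n$ above a threshold depending only on $m$ and $M/\sigma$,
$$
\sup_{f\in\mathcal F_p(M)}\frac1n\E\|\tilde f-f\|^2\le C\alpha\,M^{2/(2p+1)}\left(\frac{\sigma^2}{n}\right)^{2p/(2p+1)}.
$$
The same bound, without $\alpha$, holds for a single run of at least $5m\log n$ steps in which $K$ is within a factor of two of $(nM^2/\sigma^2)^{1/(2p+1)}$.
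\end{theorem}

\begin{proof}
It is enough to bound $R_K(f)$. Let $z(i)=\binom{i-1}{p-1}$ for $i\ge1$ and $z(i)=0$ otherwise. Then $f_i$ is a polynomial of degree below $p$ plus $\sum_l(\Delta^pf_l)\,z(i-l)$. Fix a smooth function $\psi$ equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$, and for $1\le\beta\le N$ put $z_\beta(i)=\psi(i/\beta)z(i)$. Both $z-z_\beta$ and $\Delta^mz_\beta$ vanish outside $(-m,\beta)$, and their entries are $O(\beta^{p-1})$ and $O(\beta^{p-1-m})$ respectively. Hence
$$
\|z-z_\beta\|^2+\beta^{2m}\|\Delta^mz_\beta\|^2\le C\beta^{2p-1}.
$$
Form $g$ from $f$ by replacing $z$ with $z_{\beta_k}$ in the terms with $l\in I_k$. These terms contribute to $f-g$ and $Dg$ only on cells $k-1$, $k$ and $k+1$. Let $b_k$ be the smallest $\beta_l$ with $|l-k|\le1$, and let $a_k=\sum_{l\in I_k}|\Delta^pf_l|$. The triangle inequality gives
$$
R_K(f)\le C\sum_k(a_k^2\beta_k^{2p-1}+N/\beta_k).
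$$
Take $\beta_k$ to be the point of $[1,N]$ nearest to $(N/a_k^2)^{1/(2p)}$. The $k^{\rm th}$ term is then at most $2\{1+a_k^2+a_k^{1/p}N^{1-1/(2p)}\}$. Since $\sum_ka_k\le Mn^{1-p}$, H\"older's inequality yields
$$
R_K(f)\le C\{K+M^2+(nM^2/K)^{1/(2p)}\}.
$$
For large $n$, $\mathcal K$ contains a value within a factor of two of $(nM^2)^{1/(2p+1)}$, and for any $K$ in that range the right side is $O(K)$. Now apply Theorems \ref{thm.main} and \ref{thm.select}.
\end{proof}

This is the minimax rate, and $\tilde f$ attains it without knowledge of $p$ or $M$. If $\sigma$ is unknown, one can use $s^2=\|Dy\|^2/\{(n-m)\binom{2m}{m}\}$. On $\mathcal F_p(M)$ we have $\|Df\|\le2^mM$, so this $s^2$ is uniformly consistent and satisfies (\ref{range}) with probability tending to one. The rate in Theorem \ref{thm.tv} then holds in probability.

The second example shows that Theorem \ref{thm.main} could not have been deduced from the ascent property. A starting value with every $\lambda_j=N^{2m}$ gives a fit with of order $K$ degrees of freedom, and might seem a more economical choice than one which nearly interpolates.

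\begin{theorem}\label{thm.trap}
Let Assumptions 1 and 2 and (\ref{range}) hold, and let $n\to\infty$ with $K\le n^{1/4}$. There are mean vectors $f$ with $\max_i|f_i|\le C\sigma$ and $R_K(f)\le C\sigma^2n^{14/15}$ for which the following holds with probability tending to one. From every starting value in $[N^{2m},\lambda_{\max}]^{K+r}$, every iterate $\lambda$ of (\ref{update}) has $\|\hat f_\lambda-f\|^2\ge c\sigma^2n$. The same is true at every point of any continuous path from such a starting value along which $l_r$ does not fall below its initial value.
\end{theorem}

\begin{proof}
Let $a=n^{1/10}$ and $\bar h=K\log n$. Fix a smooth function $\psi$ of period one, not identically zero, which vanishes on $[0,1]$ outside $[1/3,2/3]$. Put $z_i=a^m\psi(i/N)\sin(i/a)$ and $f=D\ts z$. Then $f_i=(-1)^m\psi(i/N)\sin(i/a+m\pi/2)+o(1)$ uniformly in $i$, and $|(Df)_i|\le Ca^{-m}$. So $f$ is bounded and $\|f\|^2\asymp n$. Taking $g=f$ and $b_k=a^{2/3}$ in (\ref{oracle}) gives $R_K(f)\le Cna^{-2/3}=Cn^{14/15}$.

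Suppose that $h(\lambda)\le\bar h$. By (\ref{slack}) and Lemma \ref{lem.matrix}(c), the largest parameter $\mu$ on any cell has $d(\mu)\le C\bar h=o(N)$. By (\ref{lower}) it follows that $\ell_i\ge c(N/\bar h)^{2m}$ wherever $z_i\ne0$. Now $L^{1/2}DAD\ts L^{1/2}=I-G$, and $a\bar h/N\le1$ for large $n$, so
$$
f\ts Af\le z\ts L^{-1}z\le Cn(a\bar h/N)^{2m}\le Cn(a\bar h/N)^2\le C\bar h\,n^{-1/20}\log n=o(\bar h).
$$
Lemma \ref{lem.coercive}, applied with mean vector zero, states that $vh-(1+\eta)\epsilon\ts A\epsilon\ge\eta h-X$ for all $\lambda$, where $X=O_p(K)=o_p(\bar h)$. Also $y\ts Ay\le(1+\eta)\epsilon\ts A\epsilon+(1+1/\eta)f\ts Af$. So, uniformly on $\{h\le\bar h\}$,
\begin{equation}
-2v\,l_r-\|y\|^2=vh-y\ts Ay\ge\eta h-o_p(\bar h). \label{barrier}
\end{equation}
At any of the stated starting values $h\le CK$, by Lemma \ref{lem.matrix}(a), so the left side of (\ref{barrier}) is at most $CK=o(\bar h)$. With probability tending to one it is at least $\eta\bar h/2$ wherever $h=\bar h$. A path of the stated kind therefore stays in $\{h<\bar h\}$. There (\ref{barrier}) gives $\|\hat f_\lambda\|^2\le y\ts Ay\le C\bar h=o(n)$, and hence $\|\hat f_\lambda-f\|^2\ge cn$. By Lemma \ref{lem.ascent}, joining successive iterates by straight lines produces such a path.
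\end{proof}

For the same data, Theorem \ref{thm.main} shows that the iteration started from $(1,\ldots,1)$ has mean squared error $O(\sigma^2n^{-1/15})$ after $O(\log n)$ steps.

\section{Discussion}

The generalized Fellner-Schall update was proposed as a simple way of increasing a restricted likelihood. For the adaptive smoothers considered here it does more. From an undersmoothed start it passes through the scales in order, and reaches an oracle risk bound in logarithmically many steps, although the likelihood can have regions from which no ascent path escapes. A quadratic penalty tuned in this way attains the same rate on bounded variation classes as wavelet shrinkage and trend filtering. Theorems \ref{thm.main} and \ref{thm.trap} also suggest practical advice: start from too little smoothing, since the excess is removed geometrically, whereas signal that is smoothed away at the start may never be recovered.

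The results have limits. We have not shown that the iterates approach a global maximizer of $l_r$, only that they come within $O_p\{R_K(f)/\sigma^2\}$ of its value. The benchmark $R_K(f)$ is an upper bound of bias-variance type, not the exact risk of the best penalty, and it gives no credit for smoothness beyond order $m$. The constants, including $\eta$ and $\alpha_0$, have not been evaluated. The proofs use equal spacing and an identity model matrix, and they hold the working variance fixed, whereas \citet{wood2017} also estimate it by restricted likelihood.

The most interesting extension would be to general likelihoods. Lemma \ref{lem.step} concerns only regions where the fit is dominated by noise, and may well have an analogue there. But the disturbed region is controlled through the exact inequality (\ref{cancel}) and the objective $F$, and these no longer give ascent once the Hessian of the log likelihood depends on the fit. Whether the iteration remains spatially adaptive in that case is left open.

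\end{document}
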